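\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,fullpage,enumitem}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink,noabbrev,capitalise]{cleveref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\TPS}{\mathrm{TPS}}
\newcommand{\FS}{\mathrm{FS}}

\title{On Best-of-Both-Worlds Fairness for Variance-Averse Agents:\\
Exact Ex-Ante Envy-Freeness and\\ Ex-Post EFX with Bounded Charity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study lotteries over allocations of indivisible goods to $n$ agents that are fair both ex-ante and ex-post. Babaioff and Grofman showed that, for identical additive valuations, minimizing the sum-of-variances subject to ex-ante proportionality yields allocations that are envy-free-up-to-any-good (EFX) and give $4/7$ of the maximin share (MMS). They also showed that this rule can lose both guarantees when valuations differ. We recover both for non-identical valuations, at the cost of leaving fewer than $n$ goods unallocated, and we let each agent's own utility decide how much variance matters.

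Our main result is that, for arbitrary monotone valuations, there is an \emph{exactly} ex-ante envy-free lottery over partial EFX allocations. Each of these allocations leaves out at most $n-1$ goods, and no agent envies the set left out. Earlier work obtained a factor of $1/2$ ex-ante. For additive values and any given strictly increasing utility functions, the lottery is envy-free in expected utility and gives every agent $4/7$ of her MMS ex-post. For risk-neutral additive agents all goods can be allocated, with EFX relaxed to envy-freeness up to two goods. This gives an ex-ante envy-free lottery that guarantees, ex-post, $4/7$ of the MMS and the optimal fraction $n/(2n-1)$ of the truncated proportional share. All results are existence results.
\end{abstract}

\section{Introduction}

A set $\M$ of indivisible goods is to be divided among $n$ agents with equal entitlements. No allocation need be envy-free, as a single good already shows. There are two standard responses. One is to relax the requirement, for instance to envy-freeness-up-to-any-good (EFX) \cite{CKMPSW}, or to a fraction of the maximin share (MMS) \cite{Budish}. The other is to randomize and require fairness in expectation. A \emph{Best-of-Both-Worlds (BoBW)} lottery does both: it is fair before the draw, and each of its outcomes satisfies a relaxed criterion.

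Babaioff and Grofman \cite{BG} start from the observation that a lottery which is fair only in expectation exposes the agents to high variance. They therefore minimize the sum of the agents' variances over all ex-ante proportional lotteries. For identical additive valuations with positive values this works: every outcome is EFX, and hence $4/7$-MMS. For non-identical valuations it can leave an agent empty-handed, even with two agents and two goods.

Their work raises two questions. The first is whether the guarantees of the identical case can be obtained by \emph{any} ex-ante fair lottery once valuations differ. The second concerns the ex-ante criterion itself. Suppose that Alice's bundle is worth $0$ or $9$ to her with equal probability, while she always values Bob's bundle at $4$. In expected value she does not envy Bob. If she dislikes variance, and her utility for a value $x$ is $\sqrt{x}$, then she does. So for variance-averse agents, ex-ante fairness should be measured in expected utility. Such a utility is not additive over goods, and the usual BoBW constructions \cite{AFSV,BEF} rely on additivity.

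\subsection{Our Contributions}

We address both questions with one theorem about general monotone valuations. For this class some goods may have to stay unallocated, since complete EFX allocations need not exist (see \cref{sec:related}). Chaudhury, Kavitha, Mehlhorn and Sgouritsa \cite{CKMS} proved that there is always an EFX allocation \emph{with bounded charity}: fewer than $n$ goods are left out, and nobody envies the set left out. We show that exact ex-ante envy-freeness can be added to their guarantee with no loss.

\begin{theorem}[BoBW for Monotone Valuations]\label{thm:intro-main}
For any $n\ge2$ agents with monotone valuations, there is an ex-ante envy-free distribution over partial allocations in which every outcome is EFX with bounded charity.
\end{theorem}

Kavitha, Panchapakesan, Vaish, Viswanathan and Yadav \cite{KPVVY} studied this combination. For monotone valuations they obtained ex-ante $1/2$-envy-freeness, with no bound on the number of goods left out. For subadditive valuations they obtained bounded charity, with ex-ante $1/2$-proportionality. \cref{thm:intro-main} gives exact envy-freeness and bounded charity together. For subadditive valuations it also implies ex-ante $\frac{n}{n+1}$-proportionality (\cref{cor:subadditive}).

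The full statement (\cref{thm:main}) also gives every agent a share guarantee in every outcome. This lets us extend the guarantees of \cite{BG} to non-identical, variance-averse agents.

\begin{theorem}[Arbitrary Attitudes to Risk]\label{thm:intro-risk}
Suppose that each agent has an additive valuation and a given strictly increasing utility function for value. There is a distribution over partial allocations that is ex-ante envy-free in expected utility, and in which every outcome is EFX with bounded charity and $4/7$-MMS.
\end{theorem}

For risk-neutral agents, the goods left out can be handed back without creating ex-ante envy.

\begin{theorem}[Complete Allocations, Additive Valuations]\label{thm:intro-additive}
For any $n\ge2$ agents with additive valuations, there is an ex-ante envy-free (and thus ex-ante proportional) distribution over complete allocations with the following property. Every outcome is envy-free up to two goods, and gives each agent at least $4/7$ of her MMS and at least $\frac{n}{2n-1}$ of her truncated proportional share.
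\end{theorem}

The two basic BoBW theorems for additive valuations are incomparable. Aziz, Freeman, Shah and Vaish \cite{AFSV} achieve ex-ante envy-freeness, but their ex-post guarantee, envy-freeness up to one good (EF1), secures only $1/n$ of the MMS. Babaioff, Ezra and Feige \cite{BEF} secure $\frac{n}{2n-1}$ of the truncated proportional share, and thus half of the MMS, but their ex-ante guarantee is proportionality. \cref{thm:intro-additive} has the ex-ante guarantee of the first and the share guarantee of the second, and it raises $1/2$ to $4/7$. The fraction $\frac{n}{2n-1}$ is optimal even with no ex-ante requirement \cite{BEF}.

The proof has two steps. By a reduction of Panchapakesan and Vaish \cite{PV}, it suffices to find, for every rescaling of the valuations, one ex-post fair allocation that some prices on the bundles make envy-free. The new step is to find this allocation. The update rules of \cite{CKMS} move bundles along envy edges, and such moves need not preserve the existence of these prices. We instead give every agent a \emph{surplus}, let her bid on a set the amount by which its value exceeds her surplus, and price every set at its highest bid. Bundles move only to highest bidders, so the prices keep their meaning. EFX is measured against surpluses, which never exceed the agents' values for their own bundles. Starting the surpluses at positive levels gives the share guarantees.

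Our results have three limitations. Unlike \cite{AFSV,BEF}, we give no polynomial-time algorithm. The distribution in \cref{thm:intro-risk} depends on the agents' utility functions. Finally, it is not defined as the minimizer of a function of the variances, so we do not settle the question of \cite{BG} about such objectives.

\subsection{Additional Related Work}\label{sec:related}

\textbf{Best of Both Worlds.}
For subadditive valuations, Feldman, Mauras, Narayan and Ponitka \cite{FMNP} combine ex-ante $1/2$-envy-freeness with complete allocations that are EF1 and $1/2$-EFX. Feige \cite{Feige} studies share-based BoBW guarantees for this class. For three additive agents, Babaioff and Frosh \cite{BF} combine ex-ante proportionality with $9/10$-MMS and epistemic EFX, and leave ex-ante envy-freeness for future work. For many agents, Ezra and Garbuz \cite{EG} combine ex-ante proportionality with the full MMS with high probability. Ma, Tao and Wang \cite{MTW} give a truthful-in-expectation mechanism with a constant ex-post MMS guarantee. We do not consider incentives.

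\textbf{EFX with Charity.}
Donating goods in order to obtain EFX was proposed by Caragiannis, Gravin and Huang \cite{CGH}. From \cite{CKMS} we take two ideas: allocating a minimal envied set, and exchanging bundles along a cycle of sources of the envy graph. For additive valuations, and with no ex-ante requirement, a partial allocation can be both EFX and $2/3$-MMS \cite{AR}. Complete EFX allocations can fail to exist for three agents with monotone valuations, as shown in 2026 by Akrami, Mayorov, Mehlhorn, Srinivas and Weidenbach, and by Mackenzie and Suzuki (see the discussion in \cite{BF}). So the charity in \cref{thm:intro-main} cannot be removed.

\textbf{Prices on Bundles.}
Allocations that payments can make envy-free are called \emph{envy-freeable} \cite{HS}. For additive valuations there is always one that is EF1 \cite{BDNSV}, and \cite{PV} uses this fact to rederive the existence theorem of \cite{AFSV}. Cole and Tao \cite{CT} earlier obtained envy-free lotteries by adjusting weights on the agents. Our forest of highest bidders is modeled on the structure of minimal equilibrium prices in assignment markets \cite{DGS}.

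\subsection{Paper Organization}
\cref{sec:prelim} defines the model and the fairness criteria. \cref{sec:reduction} states the reduction from distributions to priced allocations. \cref{sec:main} proves the main result. \cref{sec:additive} treats additive valuations, and \cref{sec:risk} treats agents who are not risk-neutral. \cref{sec:conclusion} concludes. The proof of the reduction is in \cref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Model and Basic Notations}
There is a finite set $\M$ of goods and a set $\N=\{1,\dots,n\}$ of agents, with $n\ge2$. Agent $i$ has a valuation $v_i:2^\M\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$. All valuations are \emph{monotone}: $S\subseteq T$ implies $v_i(S)\le v_i(T)$. A valuation $v$ is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$, and \emph{additive} if $v(S)=\sum_{g\in S}v(g)$ for all $S$. We write $S+g$ for $S\cup\{g\}$ and $S-g$ for $S\setminus\{g\}$.

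A \emph{partial allocation} $A=(A_1,\dots,A_n)$ consists of pairwise disjoint, possibly empty, bundles. Its \emph{pool} is $P(A)=\M\setminus\bigcup_iA_i$. It is \emph{complete} if the pool is empty. The set of complete allocations is denoted by $\Pi(n,\M)$.

\subsection{Fairness Criteria}

\begin{definition}[EFX with Bounded Charity]
A partial allocation $A$ is \emph{EFX} if $v_i(A_i)\ge v_i(A_l-g)$ for all $i,l\in\N$ and all $g\in A_l$. It is \emph{EFX with bounded charity} if, in addition, $|P(A)|\le n-1$ and $v_i(A_i)\ge v_i(P(A))$ for all $i$.
\end{definition}

This is the strong form of EFX, in which $g$ may have zero value. An allocation is \emph{envy-free up to two goods (EF2)} if for all $i,l$ there is a set $X\subseteq A_l$ with $|X|\le2$ and $v_i(A_i)\ge v_i(A_l\setminus X)$.

\begin{definition}[MMS and TPS]
The \emph{maximin share} \cite{Budish} of a valuation $v$, and the \emph{truncated proportional share} \cite{BEF} of an additive valuation $v$, are
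\[
\MMS(v)=\max_{B\in\Pi(n,\M)}\min_l v(B_l),\qquad
\TPS(v)=\max\Big\{t\ge0:\ \sum_{g\in\M}\min\{v(g),t\}\ge nt\Big\}.
\]
An allocation is \emph{$\rho$-MMS} if $v_i(A_i)\ge\rho\cdot\MMS(v_i)$ for all $i$.
\end{definition}

The following share is the one that our construction guarantees directly. It is a variant of the minimum EFX share of \cite{CGRSV}.

\begin{definition}[Floor Share]\label{def:floor}
The \emph{floor share} $\FS(v)$ is the least number $t$ for which some $B\in\Pi(n,\M)$ satisfies
\[
v(B_1)\le t\qquad\text{and}\qquad v(B_l-g)\le t\quad\text{for all } l\ge2 \text{ and } g\in B_l .
\]
\end{definition}

The definition involves only comparisons of values. Hence, if $\phi$ is strictly increasing and $\phi(0)=0$, then
\begin{equation}\label{eq:ordinal}
\FS(\phi\circ v)=\phi(\FS(v)).
\end{equation}

\subsection{Allocations and Distributions}
A distribution $D$ over partial allocations is \emph{ex-ante envy-free} if
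\[
\E_{A\sim D}[v_i(A_i)]\ \ge\ \E_{A\sim D}[v_i(A_l)]\qquad\text{for all }i,l\in\N .
\]
It is \emph{ex-ante $\rho$-proportional} if $\E_{A\sim D}[v_i(A_i)]\ge\rho\cdot v_i(\M)/n$ for all $i$, and \emph{ex-ante proportional} if this holds with $\rho=1$. A property holds \emph{ex-post} if every allocation in the support of $D$ has it.

\section{From Priced Allocations to Distributions}\label{sec:reduction}

\begin{definition}[Priced Allocation]
Let $w\in\mathbb{R}^n_{>0}$. A partial allocation $A$ is \emph{$w$-priced} if there are numbers $q_1,\dots,q_n$ such that
\[
w_iv_i(A_i)-q_i\ \ge\ w_iv_i(A_l)-q_l\qquad\text{for all }i,l\in\N .
\]
\end{definition}

In other words, $A$ is envy-freeable for the valuations $w_iv_i$. The prices are only a tool of the proof, and nobody pays them. We use the reduction of \cite{PV} in the following form.

\begin{lemma}[Reduction to Priced Allocations]\label{lem:reduction}
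Let $\mathcal{F}$ be a set of partial allocations that contains a $w$-priced allocation for every $w\in\mathbb{R}^n_{>0}$. Then some ex-ante envy-free distribution is supported on at most $n(n-1)+1$ members of $\mathcal{F}$.
\end{lemma}

\textit{For completeness, a proof is given in \cref{app:proofs}.}

\section{Main Result: Ex-Ante Envy-Freeness and Ex-Post EFX with Bounded Charity}\label{sec:main}

\begin{theorem}[Main Theorem]\label{thm:main}
Consider $n\ge2$ agents with monotone valuations. There is an ex-ante envy-free distribution, supported on at most $n(n-1)+1$ partial allocations, such that every allocation $A$ in its support
\begin{enumerate}[label=(\roman*)]
\item is EFX with bounded charity, and
\item satisfies $v_i(A_i)\ge\FS(v_i)$ for every agent $i$.
\end{enumerate}
\end{theorem}

Properties (i) and (ii) do not mention weights. So, by \cref{lem:reduction}, the theorem follows from the next proposition, whose proof occupies the rest of this section.

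\begin{proposition}\label{prop:priced}
For monotone valuations and every $w\in\mathbb{R}^n_{>0}$, there is a $w$-priced partial allocation that satisfies (i) and (ii).
\end{proposition}

\subsection{Surpluses, Prices and States}

Fix $w$ and put $u_i=w_iv_i$. We first choose a threshold $\theta_i$ for each agent. If $\FS(u_i)=0$, let $\theta_i=0$. Otherwise choose $\theta_i\in(0,\FS(u_i))$ larger than every value $u_i(S)$ that lies below $\FS(u_i)$. In both cases
\begin{equation}\label{eq:theta}
u_i(S)\ge\theta_i\ \Longrightarrow\ u_i(S)\ge\FS(u_i),
\qquad\text{and}\qquad
\theta_i>0\ \Longrightarrow\ \theta_i<\FS(u_i).
\end{equation}

Let $\pi\in\mathbb{R}^n_{\ge0}$ be a vector of \emph{surpluses}. The \emph{bid} of agent $i$ on a set $S\subseteq\M$ is $u_i(S)-\pi_i$, and the \emph{price} of $S$ is
\[
p_\pi(S)=\max\Big\{0,\ \max_{i\in\N}\big(u_i(S)-\pi_i\big)\Big\}.
\]
Prices are monotone in $S$, and $p_\pi(\emptyset)=0$. Agent $i$ is a \emph{top bidder} for $S$ if her bid equals $p_\pi(S)$. Every set of positive price has a top bidder.

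A set $S$ is \emph{lean} if $p_\pi(S-g)=0$ for every $g\in S$. Every set of price zero is lean. Every set of positive price contains a lean set of positive price, namely any inclusion-minimal subset of positive price.

\begin{definition}[State]
A \emph{state} is a pair $(A,\pi)$, consisting of a partial allocation and a surplus vector, such that for every agent $i$:
\begin{enumerate}[label=(S\arabic*)]
\item $\pi_i\ge\theta_i$;
\item $A_i$ is lean;
\item $i$ is a top bidder for $A_i$, or else $A_i=\emptyset$ and $\pi_i=\theta_i$.
\end{enumerate}
Agent $i$ is \emph{served} if she is a top bidder for $A_i$, and is \emph{waiting} otherwise.
\end{definition}

A waiting agent has $\theta_i>0$, because an agent with surplus zero is a top bidder for the empty set. The \emph{welfare} of a state is
\begin{equation}\label{eq:welfare}
W=\sum_{i\in\N}\big(\pi_i+p_\pi(A_i)\big)=\sum_{i\in\N}\max\{u_i(A_i),\theta_i\}.
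\end{equation}
The two sums agree term by term: both terms equal $u_i(A_i)$ for a served agent, and $\theta_i$ for a waiting one. In particular, $W$ depends only on $A$.

States exist, as we may take all bundles empty and $\pi=\theta$. For a fixed $A$, the vectors $\pi$ that form a state with $A$ make up a compact set. Indeed, (S1)--(S3) are closed conditions, and they imply $\theta_i\le\pi_i\le\max\{\theta_i,u_i(A_i)\}$. Since there are finitely many partial allocations, we can choose a state that
\begin{enumerate}[label=(\alph*)]
\item maximizes $W$;
\item subject to (a), maximizes the number of allocated goods;
\item subject to (a) and (b), maximizes $\sum_i\pi_i$.
\end{enumerate}
From now on $(A,\pi)$ is such a state. We write $p=p_\pi$ and $P=P(A)$.

\subsection{The Forest of Top Bidders}

Call agent $i$ a \emph{root} if $p(A_i)=0$. Every waiting agent is a root. For distinct agents $k$ and $i$, draw an edge $k\to i$ if $i$ is not a root and $k$ is a top bidder for $A_i$.

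\begin{lemma}[Reachability]\label{lem:forest}
Every agent is reachable from a root along a directed path, possibly of length zero.
\end{lemma}

\begin{proof}
Suppose that the set $T$ of unreachable agents is nonempty. Each $i\in T$ has $p(A_i)>0$, and so is served. No agent outside $T$ is a top bidder for $A_i$, since otherwise $i$ would be reachable. Hence there is an $\varepsilon>0$ such that, for every $i\in T$, the price of $A_i$ is at least $\varepsilon$, and all bids on $A_i$ by agents outside $T$ are at most $p(A_i)-\varepsilon$.

Raise the surplus of every agent in $T$ by $\varepsilon$. We check that the result is a state. Condition (S1) still holds. No price increases, so (S2) still holds. For $i\in T$, the price of $A_i$ and the bid of $i$ on it both fall by exactly $\varepsilon$, so $i$ is still served. A served agent outside $T$ keeps her bid, and no competing bid increases, so she is still served. Waiting agents are outside $T$, so they keep their empty bundles and their surpluses. Thus (S3) holds.

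The allocation is unchanged and $\sum_i\pi_i$ has increased, contradicting (c).
\end{proof}

By \cref{lem:forest}, the graph has a spanning forest with one tree for each root, in which all edges point away from the roots. Fix such a forest. It allows us to give a new set to a top bidder while releasing only a bundle of price zero.

\begin{lemma}[No Improving Exchange]\label{lem:exchange}
There is no nonempty set $R$ of roots with pairwise disjoint sets $(B_r)_{r\in R}$ such that, for every $r\in R$,
\begin{enumerate}
\item $B_r\subseteq P\cup\bigcup_{s\in R}A_s$;
\item $B_r$ is lean and $p(B_r)>0$;
\item some agent in the tree of $r$ is a top bidder for $B_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that there is. For each $r\in R$, let $r=i_0\to i_1\to\dots\to i_t$ be the path in the tree of $r$ to a top bidder for $B_r$, where $t\ge0$. Give $A_{i_{h+1}}$ to agent $i_h$ for $0\le h<t$, and give $B_r$ to agent $i_t$. These paths lie in different trees, so no agent is reassigned twice. All other agents keep their bundles, and $\pi$ is unchanged, so all prices are unchanged.

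The new bundles are the sets $A_i$ for $i\notin R$ and the sets $B_r$ for $r\in R$. They are pairwise disjoint by the first condition, and they are all lean. Every agent on a path is a top bidder for her new bundle. So we have a state. The released bundles $A_r$ have price zero. By \eqref{eq:welfare}, the welfare has therefore increased by $\sum_{r\in R}p(B_r)>0$, contradicting (a).
\end{proof}

\subsection{EFX, Bounded Charity and the Share Guarantee}

\begin{lemma}[The Pool Has Price Zero]\label{lem:pool}
$p(P)=0$.
\end{lemma}

\begin{proof}
Otherwise $P$ contains a lean set $B$ of positive price. Let $r$ be the root of the tree of a top bidder for $B$. Taking $R=\{r\}$ and $B_r=B$ contradicts \cref{lem:exchange}.
\end{proof}

\begin{lemma}[Nobody Waits]\label{lem:served}
Every agent is served.
\end{lemma}

\begin{proof}
Suppose that $i$ is waiting, so that $A_i=\emptyset$ and $\pi_i=\theta_i>0$. The pool and the $n-1$ bundles $A_l$ with $l\ne i$ then partition $\M$ into $n$ parts. By \cref{lem:pool}, $u_i(P)\le\theta_i$. By (S2), $u_i(A_l-g)\le\theta_i$ for all $l\ne i$ and $g\in A_l$. Using $P$ as the first part in \cref{def:floor} gives $\FS(u_i)\le\theta_i$, contradicting \eqref{eq:theta}.
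\end{proof}

\begin{lemma}[The Pool Is Small]\label{lem:small}
$|P|$ is smaller than the number of roots. In particular, $|P|\le n-1$.
\end{lemma}

\begin{proof}
Suppose not, and assign a distinct good $g_r\in P$ to each root $r$. By \cref{lem:served}, $u_r(A_r)=\pi_r$ for every root $r$.

Suppose first that $p(A_r+g_r)=0$ for some root $r$. Then $A_r+g_r$ is lean, and
\[
\pi_r=u_r(A_r)\le u_r(A_r+g_r)\le\pi_r .
\]
So $r$ is a top bidder for $A_r+g_r$. Giving $g_r$ to $r$ yields a state with the same welfare and one more allocated good, contradicting (b).

Hence, for every root $r$, the set $A_r+g_r$ contains a lean set $C_r$ of positive price. The sets $C_r$ are pairwise disjoint. Choose a top bidder for $C_r$, and let $f(r)$ be the root of her tree. The map $f$ sends the finite nonempty set of roots to itself, so it has a cycle, possibly of length one. Let $R$ be the set of roots on this cycle. As $f$ permutes $R$, we may define $B_{f(r)}=C_r$ for $r\in R$. These sets satisfy the three conditions of \cref{lem:exchange}, a contradiction.
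\end{proof}

\begin{proof}[Proof of \cref{prop:priced}]
By \cref{lem:served} and the definition of prices, for all $i,l\in\N$,
\[
u_i(A_i)-p(A_i)\ =\ \pi_i\ \ge\ u_i(A_l)-p(A_l).
\]
So $A$ is $w$-priced, with $q_l=p(A_l)$.

Prices are nonnegative, so $u_i(A_i)\ge\pi_i$. Thus agent $i$ values her bundle at least as much as any set of price zero. The sets $A_l-g$ have price zero by (S2), and so does $P$ by \cref{lem:pool}. Together with \cref{lem:small}, this proves (i).

Finally, $u_i(A_i)\ge\pi_i\ge\theta_i$, so $u_i(A_i)\ge\FS(u_i)$ by \eqref{eq:theta}. Dividing by $w_i$ and using \eqref{eq:ordinal} proves (ii).
\end{proof}

This completes the proof of \cref{thm:main}, and hence of \cref{thm:intro-main}. For subadditive valuations, the charity costs little ex-ante.

\begin{corollary}[Subadditive Valuations]\label{cor:subadditive}
If the valuations are monotone and subadditive, the distribution of \cref{thm:main} is ex-ante $\frac{n}{n+1}$-proportional.
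\end{corollary}

\begin{proof}
Every outcome satisfies $v_i(\M)\le v_i(P(A))+\sum_lv_i(A_l)\le v_i(A_i)+\sum_lv_i(A_l)$. Taking expectations and using ex-ante envy-freeness gives $v_i(\M)\le(n+1)\,\E[v_i(A_i)]$.
\end{proof}

\section{Additive Valuations}\label{sec:additive}

\subsection{MMS and TPS Approximation}

The next lemma adapts two known estimates to the floor share. The constant $4/7$ is the one that Amanatidis, Birmpas and Markakis \cite{ABM} proved for complete EFX allocations. The second estimate is a counting argument in the style of \cite{BEF}.

\begin{lemma}[Bounds on the Floor Share]\label{lem:floor}
Every additive valuation $v$ satisfies $\FS(v)\ge\frac47\MMS(v)$ and $\FS(v)\ge\frac{n}{2n-1}\TPS(v)$.
\end{lemma}

\begin{proof}
Let $t=\FS(v)$, and let $B$ be a partition as in \cref{def:floor}. Consider a bundle $B_l$ with $l\ge2$ and at least two goods. Each of its goods has value at most $t$, and $v(B_l)\le2t$. If it has at least three goods, then removing the least valuable one leaves at least two thirds of its value, so $v(B_l)\le\frac32t$.

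If $t=0$, then at most $n-1$ goods have positive value, and both $\MMS(v)$ and $\TPS(v)$ are zero. So we may scale $v$ to make $t=1$.

\emph{The MMS bound.} Call a good \emph{single} if it is the only good of a bundle $B_l$ with $l\ge2$. Call it \emph{paired} if it lies in a two-good bundle $B_l$ with $l\ge2$. Give weight $1$ to each single good, weight $\frac12$ to each paired good, and weight $\frac23v(g)$ to every other good $g$. Then $B_1$ has weight at most $\frac23$, and every other bundle has weight at most $1$. So the total weight is less than $n$.

We claim that every set $S$ with $v(S)>\frac74$ has weight at least $1$. This is clear if $S$ contains a single good or two paired goods. Otherwise, if $S$ contains one paired good, its remaining goods have value more than $\frac34$, so its weight exceeds $\frac12+\frac23\cdot\frac34=1$. If it contains no paired good, its weight exceeds $\frac23\cdot\frac74>1$. Hence there are no $n$ disjoint sets of value more than $\frac74$, and $\MMS(v)\le\frac74$.

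\emph{The TPS bound.} Let $\tau=\TPS(v)$, and truncate the value of each good at $\tau$. The truncated value of $B_1$ is at most $1$, and that of every other bundle is at most $\max\{\tau,2\}$. Therefore
\[
n\tau\ \le\ 1+(n-1)\max\{\tau,2\}.
\]
If $\tau\ge2$, this gives $\tau\le1$, which is impossible. So $\tau<2$, and then $n\tau\le2n-1$.
\end{proof}

\subsection{Allocating All Goods}

\begin{proof}[Proof of \cref{thm:intro-additive}]
Draw $A$ from the distribution of \cref{thm:main}. Then assign the goods of $P(A)$ to distinct agents by a uniformly random injection, which is possible because $|P(A)|<n$. Let $A'$ be the resulting complete allocation.

Given $A$, each agent receives each good of the pool with probability $1/n$. By additivity, for all $i,l\in\N$,
\[
\E[v_i(A'_l)]=\E[v_i(A_l)]+\tfrac1n\,\E[v_i(P(A))].
\]
The last term does not depend on $l$, so the distribution of $A'$ is ex-ante envy-free. Summing over $l$, and using that $A'$ is complete, shows that it is ex-ante proportional.

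Ex-post, $v_i(A'_i)\ge v_i(A_i)\ge\FS(v_i)$, so \cref{lem:floor} gives both share guarantees. For EF2, remove from $A'_l$ the good it received from the pool, if any. Then remove one good of $A_l$, if $A_l$ is nonempty. Since $A$ is EFX, agent $i$ values what remains at no more than $v_i(A_i)\le v_i(A'_i)$.
\end{proof}

To see that $\frac{n}{2n-1}$ is optimal, consider $2n-1$ goods of value $1$ to every agent \cite{BEF}. The TPS is $\frac{2n-1}{n}$, and every allocation gives some agent at most one good.

\begin{example}
In the counterexample of \cite{BG}, two agents value two goods at $(4,96)$ and $(38,62)$. Sum-of-variances minimization gives both goods to the second agent with probability $6/31$. The floor shares are $4$ and $38$, so in the distribution of \cref{thm:main} each agent always receives one good. Ex-ante envy-freeness then forces a fair coin between the two such allocations.
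\end{example}

\section{Beyond Risk Neutrality}\label{sec:risk}

Suppose now that agent $i$ has an additive valuation $v_i$ and a strictly increasing utility function $\phi_i:[0,v_i(\M)]\to\mathbb{R}$, normalized so that $\phi_i(0)=0$. She ranks random bundles by expected utility. We assume nothing about the curvature of $\phi_i$, and different agents may have different functions. A distribution is \emph{ex-ante envy-free in expected utility} if
\[
\E[\phi_i(v_i(A_i))]\ \ge\ \E[\phi_i(v_i(A_l))]\qquad\text{for all }i,l\in\N .
\]

\begin{proof}[Proof of \cref{thm:intro-risk}]
Apply \cref{thm:main} to the monotone valuations $\phi_i\circ v_i$. The resulting distribution is ex-ante envy-free in expected utility. Since $\phi_i$ is strictly increasing, $\phi_i\circ v_i$ and $v_i$ rank all sets in the same way. So every outcome is EFX with bounded charity for the valuations $v_i$. By \eqref{eq:ordinal}, every outcome also satisfies $v_i(A_i)\ge\FS(v_i)$, and \cref{lem:floor} applies.
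\end{proof}

Quadratic utilities give a statement purely about means and variances. Let $\mu_{il}$ and $\sigma_{il}^2$ denote the mean and the variance of $v_i(A_l)$.

\begin{corollary}[Variance-Averse Agents]
Let the valuations be additive, and let $\gamma_i\ge0$ satisfy $2\gamma_iv_i(\M)\le1$ for every $i$. There is a distribution over partial allocations that is ex-post EFX with bounded charity and ex-post $4/7$-MMS, and that satisfies
\[
\mu_{ii}-\gamma_i\mu_{ii}^2-\gamma_i\sigma_{ii}^2\ \ge\ \mu_{il}-\gamma_i\mu_{il}^2-\gamma_i\sigma_{il}^2\qquad\text{for all }i,l\in\N .
\]
\end{corollary}

\begin{proof}
The function $\phi_i(x)=x-\gamma_ix^2$ is strictly increasing on $[0,v_i(\M)]$. Apply \cref{thm:intro-risk}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Sum-of-variances minimization gives EFX and $4/7$-MMS for identical additive valuations. We have shown that, with fewer than $n$ goods left out, both guarantees hold for arbitrary additive valuations, together with exact ex-ante envy-freeness under any given attitudes to risk. More generally, exact ex-ante envy-freeness is compatible with EFX with bounded charity for all monotone valuations.

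Our proof leaves several questions open. Can these distributions be computed efficiently for additive valuations? Can EF2 be replaced by EF1 in \cref{thm:intro-additive}, and can $4/7$ be improved while keeping ex-ante envy-freeness? Can one distribution meet the guarantees of \cref{thm:intro-risk} for all utility functions at once?

\appendix
\section{Missing Proof for the Reduction}\label{app:proofs}

\begin{proof}[Proof of \cref{lem:reduction}]
For $A\in\mathcal{F}$ and $i\ne l$, let $e_{il}(A)=v_i(A_l)-v_i(A_i)$. We need a distribution over $\mathcal{F}$ under which every $e_{il}$ has nonpositive expectation. The set $\mathcal{F}$ is finite. So, by the minimax theorem, it suffices to show that
\begin{equation}\label{eq:dual}
\min_{A\in\mathcal{F}}\ \sum_{i\ne l}y_{il}\,e_{il}(A)\le0
\end{equation}
for every nonnegative array $(y_{il})_{i\ne l}$. The left side is continuous in $y$, so we may assume that all $y_{il}$ are positive.

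The continuous-time Markov chain on $\N$ with transition rates $y_{il}$ is irreducible. It therefore has a stationary distribution $\lambda$ with positive entries, which satisfies
\[
\sum_{i\ne l}\lambda_iy_{il}=\lambda_l\sum_{k\ne l}y_{lk}\qquad\text{for every fixed }l\in\N .
\]
Put $w_i=1/\lambda_i$, and let $A\in\mathcal{F}$ be $w$-priced, with prices $q$. Then $e_{il}(A)\le\lambda_i(q_l-q_i)$ for all $i\ne l$. Hence
\[
\sum_{i,l:\,i\ne l}y_{il}\,e_{il}(A)\ \le\ \sum_{i,l:\,i\ne l}\lambda_iy_{il}(q_l-q_i)
\ =\ \sum_{l\in\N}q_l\Big(\sum_{i\ne l}\lambda_iy_{il}-\lambda_l\sum_{k\ne l}y_{lk}\Big)\ =\ 0,
\]
which proves \eqref{eq:dual}.

Finally, the vectors $(e_{il}(A))_{i\ne l}$ lie in $\mathbb{R}^{n(n-1)}$. By Carath\'eodory's theorem, the same expectations are attained by a distribution supported on at most $n(n-1)+1$ members of $\mathcal{F}$.
\end{proof}

\end{document}
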